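# Rate-optimal estimation of the minimax value in Lipschitz saddle-point games requires randomization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax Optimistic Planning for Continuous actions (MOPC) estimates the value of a discounted zero-sum game with scalar actions and Lipschitz dynamics and rewards. We determine how far its worst-case rate can be improved on games with an open-loop saddle point. Only simulator calls are counted, the state dimension is unrestricted, and the discount factor $\gamma$ and Lipschitz constant $L_f$ of the dynamics satisfy $\gamma L_f<1$. The smallest achievable error after $n$ calls is $\Theta\big((\log n)^{3/4}e^{-2\sqrt{\lambda\log n}}\big)$, where $\lambda=\log\frac{1}{\gamma^2L_f}$. A randomized planner attains this rate, and no deterministic planner does. If randomized planning takes $N$ calls, deterministic planning takes at least $N^{\sigma-o(1)}$, where $\sigma>1$ for all admissible parameters and $\sigma\to2$ as $\gamma\to1$ with $L_f<1$ fixed. When rewards depend only on time and the last $2p+1$ actions, accuracy $\varepsilon$ costs $\varepsilon^{-(p+1)+o(1)}$ calls with randomization and $\varepsilon^{-(2p+1)+o(1)}$ without.**

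***Index Terms*— Optimal control, game theory, randomized algorithms, lower bounds**

## I. Introduction

Consider two opponents who take turns applying bounded scalar inputs to a deterministic system, with opposite interests in a discounted sum of rewards. The system is available through a simulator, and we wish to know the minimax value, for instance to assess the performance achievable under worst-case disturbances. Bogdan, Herzal, Varma, and Buşoniu [3] proposed MOPC for this problem, building on optimistic planners for discrete-action games [5] and continuous-action control [6]. Their worst-case error bound after $n$ simulator calls has the form $e^{-c\sqrt{\log n}}$. We ask what the best possible bound is when the game has a saddle point in open-loop action sequences.

Lower bounds for planning are often proved by hiding a reward along one action sequence. This was done for finitely many actions in [4], and recently for two-action Lipschitz systems in [1], where past actions are stored in the state. Such arguments apply equally to deterministic and randomized planners, just as randomization does not improve the rate of Lipschitz maximization [12]. Randomization does help to evaluate finite game trees [13] and to approximate mixed equilibria [9]. However, if a matrix has a pure saddle point, its value can be found deterministically by reading a number of entries linear in the side length [2], [7], which is optimal. One might therefore expect deterministic planning to suffice in our setting.

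We show that it does not. Our main results are (i) the optimal worst-case error on saddle-point games, up to a constant factor, and (ii) a lower bound showing that every deterministic planner needs polynomially more calls to achieve the same error. By (i), the optimal rate is the same as if the minimizer had no influence. By (ii), no deterministic change to the selection, splitting, or backup rules of MOPC can reach that rate. We determine the exponent of the gap asymptotically at both ends of the parameter range, and bound it from both sides in between.

The closest work to our algorithm is that of Maiti et al. [11], who locate saddle points of a large implicit matrix by reading a few random rows and columns. Our elimination step is a variant of their idea. We combine it with a separate action grid for each reward, which makes whole rows and columns cheap to read. The randomized lower bound refines the hidden-reward argument. The main new construction is the deterministic lower bound, in which the minimizer is forced to keep retransmitting a codeword that the system would otherwise forget.

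As an application, we consider systems with finite memory, where both polynomial exponents can be found exactly.

## II. Problem statement and preliminaries

We use the model of [3]. Actions $z_h\in[0,1]$ are chosen by the max agent at even steps $h$ and by the min agent at odd steps. An infinite action sequence is written $\boldsymbol z=(\boldsymbol u,\boldsymbol w)$, where $\boldsymbol u$ collects the max actions and $\boldsymbol w$ the min actions. From a given $x_0$ in a metric space $X$, the state follows $x_{h+1}=f(x_h,z_h)$. With reward function $\rho$ and discount $\gamma\in(0,1)$, define the *stage values* and their sum:

$$g_h(\boldsymbol z)=\gamma^h\rho(x_h,z_h),\qquad v(\boldsymbol z)=\sum_{h\ge0}g_h(\boldsymbol z).$$

The minimax value is $v^*=\lim_{k\to\infty}\max_{z_0}\min_{z_1}\cdots\max_{z_{2k}}\min_{z_{2k+1}}\sum_{h\le2k+1}g_h$.

**Assumption 1:** Rewards lie in $[0,1]$. With respect to $\|x-x'\|+|z-z'|$, functions $f$ and $\rho$ are Lipschitz with constants $L_f,L_\rho>0$, and $\gamma L_f<1$.

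**Assumption 2:** There are sequences $\boldsymbol u^*,\boldsymbol w^*$ such that $v(\boldsymbol u,\boldsymbol w^*)\le v(\boldsymbol u^*,\boldsymbol w^*)\le v(\boldsymbol u^*,\boldsymbol w)$ for all $\boldsymbol u,\boldsymbol w$.

Either agent can commit to its saddle sequence, so $v^*=v(\boldsymbol u^*,\boldsymbol w^*)$. Assumption 1 is that of [3]. Assumption 2 is the conclusion of Sion's theorem, to which [3] appeals, but we do not impose the convexity hypotheses of that theorem.

Assumption 2 also ensures that the MOPC bounds are valid. The proof of [3, Lemma 3] equates the value of a box split along a max action with the largest value of its children. This can fail when a min action comes earlier: $\min_{z_1}\max_{z_2}(1-|z_1-z_2|)$ equals $1$, but equals $1/2$ when $z_2$ is confined to either half of $[0,1]$. Induction from the leaves does show that the upper bound of a box is at least $\sup_{\boldsymbol u}\inf_{\boldsymbol w}v$ over the box, and its lower bound is at most $\inf_{\boldsymbol w}\sup_{\boldsymbol u}v$. Under Assumption 2, the root bounds thus contain $v^*$. Our proofs do not rely on the analysis in [3].

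A planner knows $\gamma,L_f,L_\rho,X,x_0$. It adaptively calls a simulator that returns $f(x,z)$ and $\rho(x,z)$ for any chosen pair $(x,z)$, and then outputs an estimate $\hat v$. Other computation is not counted.

**Definition 3:** $N_{\rm det}(\varepsilon)$ is the smallest budget of calls with which a deterministic planner ensures $|\hat v-v^*|\le\varepsilon$ on every game satisfying Assumptions 1 and 2. $N_{\rm ran}(\varepsilon)$ is the corresponding budget for randomized planners that succeed with probability at least $2/3$ on every such game.

Throughout, $\varepsilon\to0$ with $\gamma,L_f,L_\rho$ fixed, logarithms are natural, and

$$a=\log\frac1\gamma,\quad b=\log\frac1{\gamma L_f},\quad \lambda=a+b,\quad q=\frac b\lambda\in(0,1),\quad \ell=\log\frac1\varepsilon,\quad E=\frac{\ell^2}{4\lambda}.$$

Iterating Assumption 1 gives

$$|g_h(\boldsymbol z)-g_h(\boldsymbol z')|\le d_h(\boldsymbol z,\boldsymbol z'):=\sum_j\omega_{h,j}|z_j-z'_j|,\tag{1}$$

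where $\omega_{h,j}=L_\rho\gamma^hL_f^{h-j}=L_\rho e^{-aj-b(h-j)}$ for $0\le j\le h$, and $\omega_{h,j}=0$ otherwise. We write $d_h(\boldsymbol u,\boldsymbol u')$ and $d_h(\boldsymbol w,\boldsymbol w')$ for the sums over even and odd $j$. The distance to an empty set is $\infty$. A *uniform* sequence has independent uniform entries, and $[s]_+=\max\{s,0\}$.

We will repeatedly sum a monotone function of magnitude $O(\ell)$ over the integers of one parity in an interval. Such a sum is half the corresponding integral, up to $O(\ell)$.

The following converse of (1) lets us specify hard games by their stage values.

**Lemma 4:** For each $T\ge1$, there are linear dynamics on $\mathbb R^{T+1}$, with the 1-norm, and an initial state with the following property. If $g_0,\dots,g_T$ satisfy (1) and $0\le g_h\le\gamma^h$, some reward function gives a game satisfying Assumption 1 with stage values $g_0,\dots,g_T,0,0,\dots$. The answer to a call at $(x,z)$ is determined by a single number $g_h(\boldsymbol z)$, where $h$ and $\boldsymbol z$ depend only on $(x,z)$.

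*Proof:* Let $P=T$ and $\nu=\min\{L_f,1/2\}$. For $x=(c,y_1,\dots,y_P)$, set

$$f(x,z)=(\nu c,\ L_fz,\ L_fy_1,\dots,L_fy_{P-1}),\qquad x_0=(4\nu^{-T}/L_\rho,0,\dots,0).$$

This map is $L_f$-Lipschitz. Its first coordinate is a clock $c_h=\nu^hc_0$, and $|c_h-c_{h'}|\ge2/L_\rho$ whenever $h\le T$ and $h'\ne h$. Let $\boldsymbol\zeta^h(x,z)$ have entry $z$ at step $h$, entry $y_i/L_f^i$ clipped to $[0,1]$ at step $h-i$ for $1\le i\le\min\{h,P\}$, and zeros elsewhere. Define

$$\rho(x,z)=\max_{h\le T}\big[\gamma^{-h}g_h(\boldsymbol\zeta^h(x,z))-L_\rho|c-c_h|\big]_+ .$$

This function lies in $[0,1]$ and is $L_\rho$-Lipschitz by (1). Term $h$ vanishes unless $|c-c_h|<1/L_\rho$, which holds for at most one $h$. Along a trajectory, $\boldsymbol\zeta^h$ recovers the actions on which $g_h$ depends, so the stage values are as claimed. ∎

## III. Algorithm

MOPC evaluates all the rewards of a sequence on one partition of the action space. By (1), however, each stage has its own sensitivity to each action. We therefore give every stage its own grid.

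Let $H=\ell/a+O(1)$ be the smallest integer with $\gamma^H/(1-\gamma)\le\varepsilon/4$, and choose tolerances $\delta_h>0$ such that

$$H\sum_{h<H}\delta_h\le\varepsilon/4.\tag{2}$$

For $j\le h<H$, divide the range of $z_j$ into $m_{h,j}=\max\{1,\lceil\omega_{h,j}/\delta_h\rceil\}$ equal intervals. Let $\Pi_h$ round $z_0,\dots,z_h$ to the centers of these intervals, and put $A(\boldsymbol z)=\sum_{h<H}g_h(\Pi_h\boldsymbol z)$. Rounding changes $g_h$ by at most $H\delta_h$, so

$$|A(\boldsymbol z)-v(\boldsymbol z)|\le\varepsilon/2\quad\text{for all }\boldsymbol z.\tag{3}$$

Denote the largest number of grid points of one agent at one stage by

$$m=\max_{h<H}\ \max\Big\{\prod_{j\le h,\ j\text{ even}}m_{h,j},\ \prod_{j\le h,\ j\text{ odd}}m_{h,j}\Big\}.$$

After identifying sequences that round identically at all stages, $A(\boldsymbol u,\boldsymbol w)$ is a matrix with at most $m^H$ rows and $m^H$ columns. An entire row or column is determined by at most $Hm$ stage values. Simulating each from $x_0$, we can read it with $H^2m$ calls.

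Algorithm 1 bisects on the value, and tests each threshold by random elimination in the manner of [11].

**Algorithm 1** Randomized elimination planning

```
t₋ ← 0;  t₊ ← 1/(1−γ)
while t₊ − t₋ > ε do
    t ← (t₋ + t₊)/2;  R ← all rows;  C ← all columns
    while R and C are both nonempty do
        draw u ∈ R and w ∈ C uniformly and independently
        read the entire row u and the entire column w
        R ← {u′ ∈ R : A(u′,w) > t}
        C ← {w′ ∈ C : A(u,w′) ≤ t}
    if R is empty then t₊ ← t else t₋ ← t
Output: v̂ = (t₋ + t₊)/2
```

**Lemma 5:** Under Assumptions 1 and 2, Algorithm 1 always returns $\hat v$ with $|\hat v-v^*|\le\varepsilon$. With probability at least $1-\varepsilon$, it uses $O(\ell^4m\log(2m))$ calls.

*Proof:* If $R$ becomes empty, the row of $\boldsymbol u^*$ has an entry at most $t$, so $v^*\le t+\varepsilon/2$ by (3). If $C$ becomes empty, the column of $\boldsymbol w^*$ has an entry above $t$, so $v^*\ge t-\varepsilon/2$. Thus $v^*\in[t_--\varepsilon/2,\,t_++\varepsilon/2]$ throughout, which proves the accuracy claim.

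At an inner iteration, let $\phi$ be the fraction of entries in $R\times C$ that exceed $t$. The updated sets $R',C'$ have expected sizes $\phi|R|$ and $(1-\phi)|C|$. They are independent, since one depends only on the drawn column and the other only on the drawn row. Hence $\mathbb E\,|R'||C'|\le|R||C|/4$, and the inner loop exceeds $r$ iterations with probability at most $m^{2H}4^{-r}$.

Take $r=\lceil H\log_2m+\ell\rceil$. Over the $O(\ell)$ thresholds, these probabilities sum to $O(\ell4^{-\ell})\le\varepsilon$. Each iteration costs at most $2H^2m$ calls. ∎

Like MOPC, the algorithm can also return a sequence whose value is close to $v^*$. For any drawn pair, $v(\boldsymbol u,\boldsymbol w^*)\le v^*\le v(\boldsymbol u^*,\boldsymbol w)$. By continuity, $v$ equals $v^*$ somewhere on the two segments joining these points through $(\boldsymbol u,\boldsymbol w)$, and both segments have been read. Among the entries read, the one closest to $\hat v$ therefore gives a sequence with $|v(\boldsymbol z)-v^*|\le3\varepsilon$.

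## IV. Optimal convergence rate

We first show that, with suitable tolerances, Algorithm 1 has the optimal rate. We then explain why this result concerns values rather than open-loop strategies.

Grid sizes are governed by $\Phi(t,y)=\int_0^t[y-as-b(t-s)]_+\,ds$. There is $c>0$, depending only on $a,b$, such that

$$\Phi(t,y)\le\frac{y^2}{2\lambda}-c\Big(t-\frac y\lambda\Big)^2\quad\text{for }0\le t\le y/a.\tag{4}$$

Indeed, for $t\le y/\max\{a,b\}$ we have $\Phi=yt-\lambda t^2/2$, which gives equality with $c=\lambda/2$. The remaining case is $b>a$ and $y/b\le t\le y/a$. There, $\Phi=(y-at)^2/(2(b-a))$ decreases in $t$, so it stays below $y^2/(2\lambda)$ by a fixed positive multiple of $y^2$. Since $(t-y/\lambda)^2\le y^2/a^2$, (4) follows.

**Theorem 6:** For games satisfying Assumptions 1 and 2,

$$\log N_{\rm ran}(\varepsilon)=\frac{(\ell+\frac32\log\ell)^2}{4\lambda}+O(\ell).\tag{5}$$

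Consequently, the smallest worst-case error achievable with $n$ calls and success probability $2/3$ is

$$\Theta\Big((\log n)^{3/4}\,e^{-2\sqrt{\lambda\log n}}\Big).\tag{6}$$

The lower bound holds even for known linear dynamics of dimension $O(\ell)$ and stage values independent of $\boldsymbol w$.

*Proof: Upper bound.* Put $y=\ell+\frac32\log\ell+C_0$ and $\delta_h=\exp(-y-|h-y/\lambda|/\sqrt\ell)$. Then $\sum_h\delta_h=O(\sqrt\ell)e^{-y}$, so (2) holds for a large enough constant $C_0$. Moreover,

$$\log m_{h,j}\le[y-aj-b(h-j)]_++|h-y/\lambda|/\sqrt\ell+O(1).$$

Summing over one parity gives at most $\Phi(h,y)/2+O(\sqrt\ell)|h-y/\lambda|+O(\ell)$. As $H\le y/a$, (4) bounds this by $y^2/(4\lambda)+O(\ell)$. Apply Lemma 5, stopping the algorithm if it exceeds the stated budget.

*Lower bound.* Now put $y=\ell+\frac32\log\ell$. Let $I$ consist of $\lfloor\sqrt\ell\rfloor$ consecutive steps starting at $\lceil y/\lambda\rceil$, and let $\eta=3\varepsilon/|I|$. Draw a uniform max sequence $\boldsymbol\xi$, and set

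$$g_h(\boldsymbol u,\boldsymbol w)=[\eta-d_h(\boldsymbol u,\boldsymbol\xi)]_+\quad\text{for }h\in I,\tag{7}$$

with all other stage values zero. Since $ah=(1-q+o(1))\ell$ on $I$, we have $\eta\le\gamma^h$, so Lemma 4 applies. Any pair $(\boldsymbol\xi,\boldsymbol w)$ is a saddle point, with value $3\varepsilon$.

Fix $h\in I$ and $\boldsymbol u$, and let $s=\lfloor h/2\rfloor+1$. The volume of a weighted 1-norm ball and $s!\ge(s/e)^s$ give

$$\Pr[d_h(\boldsymbol u,\boldsymbol\xi)<\eta]\le\prod_{j\le h,\ j\text{ even}}\frac{2e\eta}{s\,\omega_{h,j}}=\exp\Big(-\frac{yh}2+\frac{\lambda h^2}4+O(\ell)\Big)=\exp\Big(-\frac{y^2}{4\lambda}+O(\ell)\Big).\tag{8}$$

Here we used $\log(s/\eta)=y+O(1)$ and $|h-y/\lambda|\le\sqrt\ell$.

Run a successful planner, with the same random seed, on this game and on the zero-reward game. Both outputs are correct with probability at least $1/3$, and then they differ. They can differ only if one of the $n$ calls made on the zero-reward game has a nonzero reward under (7). Those calls are independent of $\boldsymbol\xi$, so $n$ times the bound (8) is at least $1/3$. This proves (5).

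Finally, (5) gives $2\sqrt{\lambda\log N_{\rm ran}}=\ell+\frac32\log\ell+O(1)$. Solving for $\ell$ yields (6). ∎

For comparison, the worst-case branching factor in [3, Theorem 6] equals the splitting factor $M$. The error bound there then decays with exponent $a\sqrt{2(\tau-1)\log n/(\tau^2\log M)}$, where $\tau=\lceil\log M/a\rceil\ge2$. This is below $\sqrt{(a/2)\log n}$, so the exponent in (6) is more than $2\sqrt2$ times as large. The comparison is between worst-case bounds, and MOPC may converge faster on individual games.

Another useful reference is the *exhaustive planner*, which takes $\delta_h=\varepsilon/(4H^2)$ and evaluates every grid point of every stage. By (4), it uses $\exp(2E+O(\ell\log\ell))$ calls at most, roughly $N_{\rm ran}^2$. By (3), a maximin row of $A$ is then *$\varepsilon$-safe*, meaning that $\inf_{\boldsymbol w}v(\boldsymbol u,\boldsymbol w)\ge v^*-\varepsilon$. For matrices, locating a non-strict saddle point has quadratic cost [10], [8]. Adapting the argument of [8] gives the analogous statement here.

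**Proposition 7:** A planner that returns an $\varepsilon$-safe sequence with probability at least $2/3$, on every game satisfying Assumptions 1 and 2, needs $\exp(2E-O(\ell))$ calls.

*Proof:* Use the single stage $h=\lceil\ell/\lambda\rceil$, with $\eta=2\varepsilon$. For either agent, a $d_h$-ball of radius $2\eta$ has volume at most $e^{-E+O(\ell)}$. We can thus greedily choose $D=e^{E-O(\ell)}$ sequences $\boldsymbol u^i$ at pairwise distances at least $2\eta$, and likewise $D$ sequences $\boldsymbol w^j$. For independent uniform indices $\pi(1),\dots,\pi(D)$, define a reference game by

$$g_h=\max_i\min\big\{[\eta-d_h(\boldsymbol u,\boldsymbol u^i)]_+,\ d_h(\boldsymbol w,\boldsymbol w^{\pi(i)})\big\}.$$

In the actual game, drop the second argument of the minimum for an independent uniform index $i^*$. Then $(\boldsymbol u^{i^*},\boldsymbol w)$ is a saddle point for any $\boldsymbol w$, with value $\eta$. Every $\varepsilon$-safe sequence is at distance less than $\eta$ from $\boldsymbol u^{i^*}$.

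Run the planner for at most $n$ calls on the reference game. Each call can be answered by one test of the form $\pi(i)=j$. While $\pi(i)$ is undiscovered and $i$ has had fewer than $D/2$ tests, a test succeeds with conditional probability at most $2/D$. At most $2n/D$ indices receive $D/2$ tests or more. So at most $4n/D$ values $\pi(i)$ are discovered in expectation.

Unless $\pi(i^*)$ is discovered, the run on the actual game is identical, and its output is at distance less than $\eta$ from at most one $\boldsymbol u^i$. Hence $2/3\le(1+4n/D)/D$, or $n=\Omega(D^2)$. ∎

## V. Limits of deterministic planning

We now construct games on which deterministic planners are slower. The min agent will be able to hold the value below $\eta$ only by following one of $J$ codewords. While it does so, the max agent makes fresh choices at $k$ checkpoints. A planner that probes a codeword $K$ times covers at most $K^k$ combinations of these choices. If all codewords together leave some combination uncovered, the value remains undetermined.

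**Lemma 8:** Let $1\le t_1<\dots<t_k=T$ be steps and let $0<\eta\le\gamma^T$. Suppose that $\beta\le\alpha\le1/2$ satisfy, with $1/0=\infty$,

$$\sum_{h=t_1}^{T}\ \prod_{j\le h,\ j\text{ odd}}\min\Big\{1,\frac{4\eta}{\omega_{h+1,j}}\Big\}\le\alpha,\qquad\prod_{j\le T,\ j\text{ even}}\min\Big\{1,\frac{2\eta}{\max_s\omega_{t_s,j}}\Big\}\le\beta.\tag{9}$$

Then $N_{\rm det}(\varepsilon)\ge\frac1{4\alpha}(\alpha/\beta)^{1/k}$ for $\varepsilon<\eta/2$, even when the dynamics are those of Lemma 4 and are known.

*Proof:* Let $J=\lceil1/\alpha\rceil-1$ and $K=\lfloor(\alpha/\beta)^{1/k}\rfloor$. Then $JK$ is at least the claimed bound, and

$$JK^k\beta\le J\alpha<1.\tag{10}$$

*Codewords.* Say that two min sequences conflict if, for some $h\in[t_1,T]$, their entries satisfy $\omega_{h+1,j}|z_j-z'_j|<2\eta$ for all odd $j\le h$. A uniform sequence conflicts with a given one with probability at most $\alpha$. By (10), a greedy choice gives pairwise non-conflicting sequences $\boldsymbol w^0,\dots,\boldsymbol w^J$. Since $\omega_{h+1,j}\le\omega_{h,j}$ for $j\le h$, the triangle inequality gives, for $h\in[t_1,T]$ and $h'\in\{h,h+1\}$,

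$$d_h(\boldsymbol w,\boldsymbol w^i)<\eta\ \text{ and }\ d_{h'}(\boldsymbol w,\boldsymbol w^{i'})<\eta\quad\Longrightarrow\quad i=i'.\tag{11}$$

*Games.* Given sets $S_{h,i}$ of max sequences, define

$$g_h(\boldsymbol u,\boldsymbol w)=\min\Big\{\eta,\ \min_{0\le i\le J}\big[d_h(\boldsymbol w,\boldsymbol w^i)+d_h(\boldsymbol u,S_{h,i})\big]\Big\}\tag{12}$$

for $h\in[t_1,T]$, and $g_h=0$ otherwise. Lemma 4 applies to every choice of the sets. For codeword $0$, let $S_{T,0}$ be empty and let $S_{h,0}$ contain all max sequences for $h<T$. By (11),

$$v(\boldsymbol u,\boldsymbol w^0)=\eta\quad\text{for every }\boldsymbol u.\tag{13}$$

*Answering calls.* Take a deterministic planner with a budget below $JK$. By Lemma 4, each call amounts to asking for one number $g_h(\boldsymbol u,\boldsymbol w)$. Start with $S_{h,i}$ empty for all $i\ge1$. Charge a call to $i\ge1$ if $h\in[t_1,T]$ and $d_h(\boldsymbol w,\boldsymbol w^i)<\eta$. By (11), at most one index is charged. If the call is among the first $K$ charged to $i$, add $\boldsymbol u$ to $S_{h,i}$. Then answer using the current sets.

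As long as $i$ has been charged at most $K$ times, enlarging its sets changes no earlier answer. Indeed, for calls charged to $i$, the distance to $S_{h,i}$ was already zero. For other calls, term $i$ of (12) is at least $\eta$ whatever the sets are. The final sets are therefore consistent with all the answers.

*A consistent game with value $0$.* Some $i\ge1$ has been charged fewer than $K$ times. Enlarge all its sets to contain every max sequence. No answer changes, and now $v(\boldsymbol u,\boldsymbol w^i)=0$ for all $\boldsymbol u$. Since $v\ge0$, this game has a saddle point with value $0$.

*A consistent game with value $\eta$.* Instead keep the final sets, for which $|S_{h,i}|\le K$ when $i\ge1$. For fixed $\boldsymbol u^1,\dots,\boldsymbol u^k$, a uniform $\boldsymbol u$ satisfies $d_{t_s}(\boldsymbol u,\boldsymbol u^s)<\eta$ for all $s$ with probability at most $\beta$. By (10) and a union bound, there is a sequence $\boldsymbol u^*$ such that

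$$\text{for each }i\ge1,\quad d_{t_s}(\boldsymbol u^*,S_{t_s,i})\ge\eta\ \text{ for some }s.\tag{14}$$

Suppose $v(\boldsymbol u^*,\boldsymbol w)<\eta$ for some $\boldsymbol w$. Then at every $h\in[t_1,T]$, some index makes the bracket in (12) smaller than $\eta$. By (11), it is the same index at all these steps. It cannot be $0$, as $S_{T,0}$ is empty, and it cannot be positive, by (14). Hence $v(\boldsymbol u^*,\boldsymbol w)\ge\eta$ for all $\boldsymbol w$. Together with (13), this makes $(\boldsymbol u^*,\boldsymbol w^0)$ a saddle point with value $\eta$.

The planner returns the same estimate on both games, so it errs by at least $\eta/2$ on one of them. ∎

**Theorem 9:** For games satisfying Assumptions 1 and 2,

$$\sigma_-E-O(\ell)\le\log N_{\rm det}(\varepsilon)\le\sigma_+E+O(\ell\log\ell),$$

where

$$\sigma_-=\max\Big\{1+\frac{q^2}{1+2q},\ \max_{k\ge2}\frac{2-1/k}{1+2(k-1)(1-q)}\Big\},\qquad\sigma_+=\min\Big\{2,\frac1{1-q^2}\Big\}$$

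and $k$ ranges over integers. In particular, $\sigma_->1$ and $N_{\rm ran}^{\sigma_--o(1)}\le N_{\rm det}\le N_{\rm ran}^{\sigma_++o(1)}$.

*Proof: Lower bound.* Apply Lemma 8 with $\eta=3\varepsilon$. Define

$$\Psi(s,t)=\int_s^t\big(\ell-ax-b(t-x)\big)\,dx=(t-s)\Big(\ell-\frac{a(t+s)+b(t-s)}2\Big).$$

In the product for step $h$ in (9), retain only the factors with $s<j\le h$ and bound each minimum by its second argument. This bounds the product by $\exp(-\Psi(s,h)/2+O(\ell))$. In the last product of (9), use weight $\omega_{t_s,j}$ for $t_{s-1}<j\le t_s$, with $t_0=0$. This allows

$$\log\frac1\beta=\frac12\sum_{s=1}^k\Psi(t_{s-1},t_s)-O(\ell).$$

We make two choices of checkpoints. Rounding them to integers affects only the $O(\ell)$ terms.

First take $k=2$, $t_1=(1-\theta)\ell/\lambda$, and $t_2=(1+\theta)\ell/\lambda$, with $\theta=q/(1+2q)$. On $[t_1,t_2]$ we have $\Psi(0,h)/2\ge(1-\theta^2)E$, with equality at $t_1$. Also, $\Psi(t_1,t_2)/2=4q\theta(1-\theta)E$. We may therefore take

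$$\log\frac1\alpha=(1-\theta^2)E-O(\ell),\qquad\log\frac\alpha\beta=4q\theta(1-\theta)E+O(\ell).$$

The coefficient of $E$ given by Lemma 8 is $1-\theta^2+2q\theta(1-\theta)=1+q^2/(1+2q)$.

Next fix $k\ge2$ and take $t_s=s\Delta$, where $\Delta=\ell/(b+(2k-1)a)$. For $\Delta\le h\le k\Delta$,

$$\tfrac12\Psi(h-\Delta,h)\ge\tfrac12\Psi((k-1)\Delta,k\Delta)=\frac{E}{1+2(k-1)(1-q)}=:E_k.$$

We may take $\log(1/\alpha)=E_k-O(\ell)$ and $\log(1/\beta)=kE_k-O(\ell)$, which gives $\log N_{\rm det}\ge(2-1/k)E_k-O(\ell)$.

For both choices, $aT/\ell$ tends to a limit below $1$. The conditions $\eta\le\gamma^T$ and $\beta\le\alpha\le1/2$ thus hold for small $\varepsilon$.

*Upper bound.* The exhaustive planner gives the coefficient $2$. For the other coefficient, keep its tolerance $\delta=\varepsilon/(4H^2)$ and let $y=\log(L_\rho/\delta)=\ell+2\log\ell+O(1)$. Put $y_i=q^iy$ and $T_i=(y-y_i)/a$, so that $T_{i+1}-T_i=y_i/\lambda$. Since $y-aH\ge1$, only $O(\log\ell)$ of the $T_i$ are below $H$.

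For $j<H$ with $T_i\le j<T_{i+1}$, divide the range of $z_j$ into

$$n_j=\lceil\exp(y-aj-b(T_{i+1}-j))\rceil$$

equal intervals. The exponent is nonnegative. This partitions each agent's sequences into boxes, which we list lexicographically with the earliest action most significant.

Replace the inner loop of Algorithm 1 by a block version of the staircase search for matrices (cf. [7]). Take the first remaining max box and the first remaining min box. Evaluate the centers of all stage cells that meet their product, reusing earlier evaluations. If every $\boldsymbol u$ in the max box has $A(\boldsymbol u,\boldsymbol w)\le t$ for some $\boldsymbol w$ in the min box, discard the max box. Otherwise some $\boldsymbol u$ has $A(\boldsymbol u,\boldsymbol w)>t$ throughout the min box, and we discard the min box. When a list is exhausted, the accuracy argument of Lemma 5 applies.

To count evaluations at stage $h$, write $h=T_i+(1-\theta)y_i/\lambda$ with $0<\theta\le1$, and let $Q=q\theta(1-\theta)y_i^2/\lambda$. Both lists are traversed in order. The restriction of the current pair of boxes to steps $j\le h$ therefore takes at most $\prod_{j\le h,\,j\text{ even}}n_j+\prod_{j\le h,\,j\text{ odd}}n_j$ values. The logarithm of this number is at most

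$$\sum_{i'<i}\frac{y_{i'}^2}{4\lambda}+(1-\theta^2)\frac{y_i^2}{4\lambda}-\frac Q2+O(\ell\log\ell).$$

Each restriction meets at most $\prod_{j\le h}(m_{h,j}/n_j+2)$ cells of stage $h$. The ratio $m_{h,j}/n_j$ is at most $1$ for $j<T_i$, and at most $2e^{q\theta y_i}$ for $T_i\le j\le h$. So this product is at most $e^{Q+O(\ell)}$. Since $1-\theta^2+2q\theta(1-\theta)\le1+q^2$, the logarithm of the number of evaluations is at most

$$\frac{y^2}{4\lambda}\big(1+q^2+\dots+q^{2i+2}\big)+O(\ell\log\ell)\le\frac{E}{1-q^2}+O(\ell\log\ell).$$

The numbers of stages, thresholds, and calls per evaluation are each $O(\ell)$, and are absorbed in the error term. ∎

The bounds agree at both ends of the parameter range. As $q\to0$, both exponents are $1+q^2+O(q^3)$. As $q\to1$, which happens when $\gamma\to1$ with $L_f<1$ fixed, both tend to $2$. For $L_f=1$ and any discount, they are $9/8$ and $4/3$. For $\gamma=0.99$ and $L_f=0.5$, taking $k=5$ gives $\sigma_->1.6$.

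## VI. Application to systems with finite memory

Fix an integer $p\ge1$ and suppose that each $g_h$ depends only on $z_{h-2p},\dots,z_h$. This covers systems with a finite impulse response and time-varying nonlinear rewards. Denote by $N^p_{\rm ran}$ and $N^p_{\rm det}$ the budgets of Definition 3 for such games.

**Theorem 10:** Under Assumptions 1 and 2, for every fixed $p\ge1$,

$$N^p_{\rm ran}(\varepsilon)=\tilde\Theta\big(\varepsilon^{-(p+1)}\big),\qquad N^p_{\rm det}(\varepsilon)=\varepsilon^{-(2p+1)+o(1)},$$

where $\tilde\Theta$ omits powers of $\ell$. The lower bounds hold for known linear dynamics on $\mathbb R^{2p+1}$.

*Proof:* Inequality (1) now holds with $\omega_{h,j}$ set to zero for $j<h-2p$. With these weights, Lemma 4 holds with $P=2p$. The proofs of Lemmas 5 and 8 are unchanged, since we still have $\omega_{h+1,j}\le\omega_{h,j}$ for $j\le h$.

Take $\delta_h=\varepsilon/(4H^2)$. A stage involves at most $2p+1$ actions, at most $p+1$ of them from one agent, and each has $O(\ell^2/\varepsilon)$ grid points. Lemma 5 and the exhaustive planner give the upper bounds.

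For the randomized lower bound, use (7) with $I=\{2p\}$ and $\eta=3\varepsilon$. A fixed call meets a nonzero reward with probability $O(\varepsilon^{p+1})$, and the argument of Theorem 6 applies.

For the deterministic lower bound, fix $k$ and take $t_s=2(p+1)s-2$ and $\eta=3\varepsilon$. Each product in the sum in (9) has $p$ nonzero weights. The checkpoints involve disjoint groups of $p+1$ max actions. None of the weights depends on $\varepsilon$, so we can take $\alpha=C_k\varepsilon^p$ and $\beta=C_k\varepsilon^{k(p+1)}$ for a constant $C_k$. Lemma 8 gives $N^p_{\rm det}=\Omega(\varepsilon^{-(2p+1)+p/k})$, and $k$ is arbitrary. ∎

For $p=1$, the costs are essentially $\varepsilon^{-2}$ and $\varepsilon^{-3}$. Moreover, by (3), the exhaustive planner followed by backward induction estimates $v^*$ even without Assumption 2. In this class, knowing that a saddle point exists does not improve the deterministic exponent at all, while for large $p$ randomization nearly halves it.

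## VII. Conclusions and future work

For Lipschitz games with an open-loop saddle point, we found the optimal worst-case rate for estimating the minimax value and proved that reaching it requires randomization. The deterministic exponent is exact for finite memory. In the general class, its position between $\sigma_-$ and $\sigma_+$ remains open.

Algorithm 1 saves simulator calls but maintains large sets of rows and columns, so reducing its arithmetic cost is a natural next step. Another is to determine the cost of selecting only a near-optimal first action, as needed in receding-horizon control, which neither Theorem 6 nor Proposition 7 settles.

## References

[1] D. Belomestny, "The cost of solving a discounted Bellman equation at one state," *arXiv:2612.24076*, 2026.

[2] D. Bienstock, F. Chung, M. L. Fredman, A. A. Schäffer, P. W. Shor, and S. Suri, "A note on finding a strict saddlepoint," *American Mathematical Monthly*, vol. 98, no. 5, pp. 418–419, 1991.

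[3] S. Bogdan, R. Herzal, V. S. Varma, and L. Buşoniu, "Minimax optimistic planning for continuous-action noncooperative sequential control."

[4] S. Bubeck and R. Munos, "Open loop optimistic planning," in *Proc. 23rd Conference on Learning Theory*, 2010.

[5] L. Buşoniu, E. Páll, and R. Munos, "An analysis of optimistic, best-first search for minimax sequential decision making," in *Proc. IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning*, 2014.

[6] L. Buşoniu, E. Páll, and R. Munos, "Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values," *Automatica*, vol. 92, pp. 100–108, 2018.

[7] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild, "Finding the saddlepoint faster than sorting," in *Proc. Symposium on Simplicity in Algorithms*, 2024, pp. 168–178.

[8] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild, "An optimal randomized algorithm for finding the saddlepoint," *arXiv:2401.06512*, 2024.

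[9] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters*, vol. 18, no. 2, pp. 53–58, 1995.

[10] D. C. Llewellyn, C. Tovey, and M. Trick, "Finding saddlepoints of two-person, zero sum games," *American Mathematical Monthly*, vol. 95, no. 10, pp. 912–918, 1988.

[11] A. Maiti, R. Boczar, K. Jamieson, and L. J. Ratliff, "Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game," *arXiv:2310.16236*, 2023.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] M. Saks and A. Wigderson, "Probabilistic Boolean decision trees and the complexity of evaluating game trees," in *Proc. 27th Symposium on Foundations of Computer Science*, 1986, pp. 29–38.
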